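# ε-Entropy and lower bounds for the minimax risk of convex classes of densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^1$ minimax risk of an arbitrary convex class of probability densities is estimated from below by an integral of its ε-entropy in $L^1$. For risks not smaller than $1/n$, where $n$ is the sample size, the estimate is optimal up to absolute constants. For convex classes with ε-entropy of exact order $\varepsilon^{-\eta}$, the least possible order of the risk is found. It is $n^{-1/2}$ for $\eta<1$, $n^{-1/2}(\ln n)^{1/4}$ for $\eta=1$, and $n^{-1/(1+\eta)}$ for $\eta>1$. The last order is attained by nondegenerate classes of Lipschitz densities on $\mathbb R^d$ with tail function $O(\lambda^{-\gamma})$, $\gamma<d$.

*Mathematics Subject Classification*: 41A46, 62C20, 62G07.

## 1. Introduction

We begin with the two quantities to be compared. Let $\mathcal F$ be a nonempty set of probability densities on $\mathbb R^d$, with the metric of $L^1(\mathbb R^d)$. Its *ε-entropy* $\mathcal H_\varepsilon(\mathcal F)$ is the natural logarithm of the least number of sets of diameter at most $2\varepsilon$ which cover $\mathcal F$. Its *ε-capacity* $\mathcal C_\varepsilon(\mathcal F)$ is the supremum of $\ln\#P$ over finite *ε-distinguishable* sets $P\subset\mathcal F$, that is, sets whose points are at mutual distances greater than $\varepsilon$. Infinite values are allowed, and

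$$\mathcal C_{2\varepsilon}(\mathcal F)\le \mathcal H_\varepsilon(\mathcal F)\le \mathcal C_\varepsilon(\mathcal F).\tag{1.1}$$

The *minimax risk* of $\mathcal F$ is

$$\mathcal R_{\mathcal F}(n)=\inf_T\sup_{f\in\mathcal F}E_f\|f-T(X_1,\dots,X_n)\|_1,$$

where the $X_i$ are independent with density $f$ and $T$ runs over measurable estimators with values in $L^1$. Requiring $T$ to take values in $\mathcal F$ changes the risk by a factor of at most 2.

It is known that

$$\mathcal H_\varepsilon(\mathcal F)=O(\varepsilon^{-\eta})\quad\text{implies}\quad \mathcal R_{\mathcal F}(n)=O(n^{-1/(2+\eta)})\tag{1.2}$$

(Yatracos [13], Groeneboom [5], Kamont [7], Theorem 4.1). Kamont applied (1.2) to two convex classes. For Lipschitz densities on a cube she showed that it gives the true order. For Lipschitz densities on $\mathbb R^d$ with a prescribed tail function she obtained only the upper bound. We shall see that in the second case the risk is in fact smaller. This suggests the following question: *how small can the risk of a convex class be, if its ε-entropy is given?*

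Convexity is the only assumption that will be made. Without it the risk can be $O(1/n)$ while the entropy grows arbitrarily fast (Remark 5.7).

We prove that there is an absolute constant $K$ such that, if $\mathcal F$ is convex and $\mathcal R_{\mathcal F}(n)\le r$ for a single $n$, then

$$\int_{K(r+\sqrt{nr^3})}^{\infty}\varepsilon\,\mathcal H_\varepsilon(\mathcal F)^2\,d\varepsilon\le Kn^2r^4.\tag{1.3}$$

For $r\ge1/n$ this is, up to absolute constants, the only upper restriction which the inequality $\mathcal R_{\mathcal F}(n)\le r$ puts on the entropy of a convex class (Theorem 5.3).

Moreover, if $\mathcal F$ is convex and $\mathcal H_\varepsilon(\mathcal F)\asymp\varepsilon^{-\eta}$ as $\varepsilon\to0$, then for some $c_1,c_2>0$ and all large $n$

$$c_1\sigma_\eta(n)\le\mathcal R_{\mathcal F}(n)\le c_2n^{-1/(2+\eta)},\tag{1.4}$$

where

$$\sigma_\eta(n)=\begin{cases}n^{-1/2}&\text{for }0<\eta<1,\\ n^{-1/2}(\ln n)^{1/4}&\text{for }\eta=1,\\ n^{-1/(1+\eta)}&\text{for }\eta>1.\end{cases}\tag{1.5}$$

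The upper bound is (1.2), and it is attained by Example (4.19) of [7]. The lower bound is attained for every $\eta$ as well (Corollary 5.4). For $\eta>1$ it is attained by Kamont's classes with heavy tails (Theorem 6.1). If $\eta>1$ and the entropy is only bounded from below by $c\varepsilon^{-\eta}$, then the best bound valid for all large $n$ is a different one, namely $n^{-(\eta+1)/(3\eta+1)}$.

The general entropy lower bounds of Birgé [2] and of Yang and Barron [12] need control of the Kullback–Leibler divergence on the class or on a suitable subset. Shrotriya and Neykov [10] find the $L^2$ risk of convex classes of uniformly bounded densities which contain a density bounded away from zero. Jung and Gao ([6], Section 4.1) note that they know of no general entropy lower bound for the $L^1$ loss, and obtain one for Gaussian mixtures. Negative results for arbitrary classes are given in [8]. In the present paper no condition is imposed on likelihood ratios. The necessary control is deduced from the risk itself, by mixing many independent Bayes problems.

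Several ideas are borrowed. The expansion of the likelihood into predictive densities, and mixing with a fixed density, are used as in [12]. Lemma 2.8 starts from the information-density form of Fano's argument (cf. [11]). Lemma 2.6 is a change of density in the spirit of Maurey [9]. Encoding a parameter on a set of small probability, as in Section 5, is a known source of counterexamples (cf. [1]).

In Section 4 we also use the following theorem of Le Cam and Birgé (see [2], [3]). Here $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $h^2(f,g)\le\|f-g\|_1$.

**THEOREM 1.6.** *There is an absolute constant $C$ such that for any densities $g_1,\dots,g_M$ and any $n$ there is an estimator $T$ with values in $\{g_1,\dots,g_M\}$ satisfying, for every density $f$,*

$$E_fh^2(f,T(X_1,\dots,X_n))\le C\Big(\min_i h^2(f,g_i)+\frac{1+\ln M}{n}\Big).$$

We shall need the Gilbert–Varshamov bound in the following form:

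(1.7) The cube $\{0,1\}^D$ contains at least $e^{D/8}$ points, any two of which differ in more than $D/4$ coordinates.

Below, $\mathbb I=[0,1]$, and integrals with no domain indicated are taken over $\mathbb R^d$. The letters $c,C$ denote positive constants which may change from line to line. They are absolute, except in statements involving parameters such as $\eta$, on which they may then depend. We write $u\asymp v$ if $cu\le v\le Cu$.

## 2. Bayes errors in a convex class

In Sections 2–4 the class $\mathcal F$ is convex. A *prior* is a random element $f$ of $\mathcal F$ with finitely many values. Given $f$, let $X_1,X_2,\dots$ be independent with density $f$. For $s\ge1$ put

$$f_s=E(f\mid X_1,\dots,X_{s-1}),\qquad \xi_s=f-f_s .$$

A random function $\xi_s$ obtained in this way from some prior is called an *error of order $s$*. Define also

$$q(n)=\sup_f\inf_{T\ge0}Eh^2(f,T(X_1,\dots,X_n)),$$

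the supremum being over all priors. The function $q$ is nonincreasing, and

$$q(n)\le\mathcal R_{\mathcal F}(n),\qquad q(s)\le\sup_fE\|\xi_s\|_1.\tag{2.1}$$

The following construction will be used twice. Let $(f^i,X^i_1,X^i_2,\dots)$, $i=0,\dots,k$, be independent priors with their samples, where $f^0$ is nonrandom. Let $s_1,\dots,s_k$ be positive integers with $\sum s_i\le2n$, and write $\xi^i=f^i-f^i_{s_i}$. Set

$$w_i=\frac{s_i}{2n}\quad(1\le i\le k),\qquad w_0=1-\sum_{i=1}^kw_i,\qquad F=\sum_{i=0}^kw_if^i .$$

By convexity $F$ is a prior. Draw indices $I_1,\dots,I_n$ with distribution $(w_i)$, independently of each other and of everything else. Let $Y_l$ be the first unused term of the sequence $X^{I_l}$. Then $Y_1,\dots,Y_n$ is a sample from $F$.

For $i\ge1$ let $\chi_i=1$ if the index $i$ is drawn fewer than $s_i$ times, and $\chi_i=0$ otherwise. Markov's inequality gives $E\chi_i\ge1/2$. Let $\mathcal G$ be the σ-field generated by the indices, the sequence $X^0$, the variables $X^i_l$ with $l<s_i$, and the whole of $(f^i,X^i)$ for those $i$ with $\chi_i=0$. The sample $(Y_l)$ is $\mathcal G$-measurable, and by independence

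$$\widetilde F:=E(F\mid\mathcal G)=F-\sum_{i=1}^kw_i\chi_i\xi^i.\tag{2.2}$$

Both $\|\cdot-T\|_1$ and $h^2(\cdot,T)$ are convex. So for an estimator $T$ based on $(Y_l)$, replacing $F$ by $\widetilde F$ does not increase either expected loss. The triangle inequalities for $\|\cdot\|_1$ and $h$ now give

$$E\|F-\widetilde F\|_1\le2\mathcal R_{\mathcal F}(n),\qquad Eh^2(F,\widetilde F)\le4q(n).\tag{2.3}$$

**LEMMA 2.4.** *Let $R=\mathcal R_{\mathcal F}(n)$. If $\xi^1,\dots,\xi^k$ are independent errors of orders $s_1,\dots,s_k$ with $\sum s_i\le2n$, then*

$$E\int\Big(\sum_i(s_i\xi^i)^2\Big)^{1/2}\le32nR.$$

*In particular, every error of order $s\le n$ satisfies*

$$E\|\xi_s\|_1\le32R\sqrt{n/s}.\tag{2.5}$$

*Proof.* For independent centred real variables $Z_i$, symmetrization and Khinchin's inequality give $E(\sum Z_i^2)^{1/2}\le4E|\sum Z_i|$. Apply this at each point of $\mathbb R^d$, conditionally on the indices. By (2.2) and (2.3),

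$$E\int\Big(\sum_i(w_i\chi_i\xi^i)^2\Big)^{1/2}\le8R.$$

The vector $(\chi_i)$ is independent of $(\xi^i)$. By Jensen's inequality each $\chi_i$ may therefore be replaced by $E\chi_i\ge1/2$, which proves the first assertion.

For (2.5), take $k=\lfloor2n/s\rfloor\ge n/s$ independent copies of $\xi_s$ and use $(\sum y_i^2)^{1/2}\ge k^{-1/2}\sum|y_i|$. ∎

For a prior uniform on two points, (2.5) with $s=1$ shows that $\operatorname{diam}\mathcal F\le64\sqrt nR$. Thus $R=0$ only if $\mathcal F$ is a single point. We disregard this trivial case.

The next lemma provides one function which controls all errors simultaneously.

**LEMMA 2.6.** *Let $R=\mathcal R_{\mathcal F}(n)$. There is a function $S>0$ with $\int S\le33nR$ such that every error $\xi$ of order $s\le n$ satisfies*

$$E\int\min\Big(\frac{s\xi^2}{S},|\xi|\Big)\le195R.$$

*Proof.* Consider all finite families of independent errors $\xi^i$ of orders $s_i\le n$, including the empty family. For such a family write

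$$\nu=\sum s_i,\qquad W=\Big(\sum(s_i\xi^i)^2\Big)^{1/2},\qquad \Gamma=E\int W-64R\nu .$$

The family can be split into at most $\nu/n+1$ groups, each of total order at most $2n$. Lemma 2.4 therefore gives $\Gamma\le32R(n-\nu)$.

Fix a family for which $\Gamma\ge\max(0,\sup\Gamma-R)$. It has $\nu\le n$, and hence $E\int W\le32nR$. Adding to it an independent error $\xi$ of order $s\le n$ increases $\Gamma$ by at most $R$, so

$$E\int\Big(\sqrt{W^2+s^2\xi^2}-W\Big)\le64Rs+R\le65Rs.$$

Let $S$ be the sum of $EW$ and a positive function with integral $nR$. The function $w\mapsto\sqrt{w^2+y^2}-w$ is convex and nonincreasing, and $W$ is independent of $\xi$. Thus the last inequality remains true with $S$ in place of $W$. To finish, note that for $y\ge0$

$$\sqrt{S^2+y^2}-S\ge\frac{y^2}{2S+y}\ge\frac13\min\Big(\frac{y^2}S,y\Big).\qquad∎$$

**LEMMA 2.7.** *Let the prior $f$ satisfy $f\ge\frac12Ef$. Then for all integers $s\ge1$ and $j\ge0$,*

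$$E\int f\,\mathbf 1\{f>72\cdot2^jf_s\}\le64\,q(2^js).$$

*Proof.* Use the construction above with $k=2^{j+1}$ copies of $f$, all $s_i=s$, and $n=2^js$. Then $w_i=1/k$ for $i\ge1$.

Fix a point of $\mathbb R^d$, evaluate all functions there, and write $\bar f=Ef$. Let $\Omega_i$ be the intersection of the three events

$$\chi_i=1,\qquad \sum_{1\le l\le k,\ l\ne i}(f^l+f^l_s)\le4k\bar f,\qquad f^i>36kf^i_s .$$

These events are independent, and each of the first two has probability at least $1/2$.

Since $f_s^i\ge\bar f/2$, on $\Omega_i$ we have $f^i>18k\bar f$. Hence the $\Omega_i$ are disjoint. Moreover, on $\Omega_i$,

$$kF\ge f^i,\qquad k\widetilde F\le f^i_s+4k\bar f\le9kf^i_s\le f^i/4 .$$

Consequently,

$$E\big(\sqrt F-\sqrt{\widetilde F}\big)^2\ge\sum_{i=1}^k\frac{E(f^i\mathbf 1_{\Omega_i})}{4k}\ge\frac1{16}E\big(f\,\mathbf 1\{f>36kf_s\}\big).$$

Integrate over $\mathbb R^d$ and use (2.3). ∎

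For $u\ge0$ and $v>0$ put $\Lambda(u,v)=u\ln(u/v)-u+v$, and let $\Lambda(0,0)=0$. Then $0\le\Lambda(u,v)\le(u-v)^2/v$. The following version of Fano's lemma allows one to discard sets which the sample is unlikely to visit.

**LEMMA 2.8.** *Let $f$ be uniform on an ε-distinguishable set of $M\ge2$ densities, and let $E\|\xi_t\|_1\le\varepsilon/20$. For $s\le t$ let $B_s\subset\{\xi_s\ge0\}$ be a set depending measurably on $(f,X_1,\dots,X_{s-1})$. If $\sum_{s\le t}E\int_{B_s}f\le1/20$, then*

$$\ln M\le C\sum_{s=1}^tE\int_{\mathbb R^d\setminus B_s}\Lambda(f,f_s).$$

*Proof.* Let $\hat f$ be a value of the prior nearest to $f_t$. By Markov's inequality, $P(\hat f=f)\ge0.9$. Put

$$\iota=\sum_{s=1}^t\ln\frac{f(X_s)}{f_s(X_s)},\qquad L=\tfrac12\ln M.$$

The product $\prod_s f_s(X_s)$ is the marginal density $p$ of $(X_1,\dots,X_t)$, evaluated at the sample. Summing over the values $g$ of the prior, we get

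$$P(\hat f=f,\ \iota\le L)\le\frac1M\sum_g\int_{\{\hat f=g\}}e^Lp=M^{-1/2}<0.75 .$$

So with probability at least $0.1$ we have both $\iota>L$ and $X_s\notin B_s$ for all $s\le t$.

Now define

$$\beta_s=\int_{B_s}\xi_s\ge0,\qquad \ell_s=\beta_s+\mathbf 1\{X_s\notin B_s\}\ln\frac{f(X_s)}{f_s(X_s)},\qquad Z=\sum_{s=1}^t\ell_s .$$

Then $P(Z>L)\ge0.1$. Conditionally on $(f,X_1,\dots,X_{s-1})$, the mean of $\ell_s$ equals $\int_{\mathbb R^d\setminus B_s}\Lambda(f,f_s)$, and the mean of $e^{-\ell_s}$ is at most $e^{-\beta_s}(1+\beta_s)\le1$. Thus $Ee^{-Z}\le1$.

The function $y+e^{-y}-1$ is nonnegative, and it increases for $y>0$. Therefore

$$EZ\ge E(Z+e^{-Z}-1)\ge0.1\,(L+e^{-L}-1)\ge cL,$$

where the last step uses $L\ge\frac12\ln2$. ∎

## 3. The entropy integral

This section is devoted to inequality (1.3).

**THEOREM 3.1.** *There is an absolute constant $K$ with the following property. If $\mathcal F$ is a convex class of densities, $n\ge1$ and $\mathcal R_{\mathcal F}(n)\le r$, then*

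$$\int_{K(r+\sqrt{nr^3})}^{\infty}\varepsilon\,\mathcal H_\varepsilon(\mathcal F)^2\,d\varepsilon\le Kn^2r^4.$$

We first treat a single value of ε, and then sum over a geometric sequence of values. Fix $n$, take $S$ from Lemma 2.6, and write

$$R=\mathcal R_{\mathcal F}(n),\qquad A=\sqrt nR,\qquad U=S/\sqrt n,\qquad t^*=\min\Big(n,\frac1{7800R}\Big).$$

Note that $\int U\le33A$.

**LEMMA 3.2.** *Let $t\le t^*$ be a positive integer. Let $f$ be uniform on a $(640A/\sqrt t)$-distinguishable subset of $\mathcal F$ with $M\ge2$ elements, and suppose that a nonrandom function $b\ge0$ satisfies $f\ge b$ and $Ef\le3b$. For a number $a>0$ put $z=a\sqrt t\,b$. Then*

$$\frac{a\ln M}{\sqrt t}\le C\Big(aR\sqrt t+a^2A+\int\min\big(\sqrt{zU},\,U^2/z\big)\Big).$$

*Proof.* Let $G_s=\{s|\xi_s|\le S\}$ and $B_s=\{\xi_s>f_s\}\setminus G_s$. On $B_s$ we have $f\le2\xi_s$, so Lemma 2.6 gives

$$\sum_{s\le t}E\int_{B_s}f\le390Rt\le\frac1{20}.$$

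Together with (2.5), this shows that Lemma 2.8 applies.

Outside $G_s\cup B_s$ we have $|\xi_s|\le f_s$, and hence $\Lambda(f,f_s)\le|\xi_s|$. By Lemma 2.6, these sets contribute at most $195Rt$ to the sum in Lemma 2.8.

On $G_s$ we use the following inequality, valid for $u\ge0$, $v\ge b>0$ and $y>0$:

$$\Lambda(u,v)\le\frac{(u-v)^2}{y}+\mathbf 1\{b<y\}\Big(u\ln\frac yb+v\Big).\tag{3.3}$$

For $v\ge y$ it follows from $\Lambda\le(u-v)^2/v$. For $u\le v<y$ it follows from $\Lambda\le v$. In the remaining case $v<\min(u,y)$ we have $u/v\le(y/b)(1+(u-v)/y)$, and so

$$\Lambda(u,v)\le u\ln\frac yb+\frac{(u-y)(u-v)}y\le u\ln\frac yb+\frac{(u-v)^2}y .$$

Apply (3.3) with $u=f$, $v=f_s$ and $y=y_s:=U/(a\sqrt s)$. Points where $b=0$ may be ignored, since $f=f_s=0$ there. We have $Ef=Ef_s\le3b$, and $1+\ln x\le2\sqrt x$ for $x\ge1$. With Lemma 2.6 this gives

$$E\int_{G_s}\Lambda(f,f_s)\le\frac{195aA}{\sqrt s}+6\int\sqrt{by_s}\,\mathbf 1\{b<y_s\}.$$

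Here $\sqrt{by_s}=a^{-1}(ts)^{-1/4}\sqrt{zU}$, and $b<y_s$ means $s<t(U/z)^2$. Since $\sum_{s\le x}s^{-1/4}\le\frac43x^{3/4}$ for all $x>0$,

$$\sum_{s\le t}\sqrt{by_s}\,\mathbf 1\{b<y_s\}\le\frac{4\sqrt t}{3a}\min\big(\sqrt{zU},\,U^2/z\big).$$

Add the three contributions and multiply by $a/\sqrt t$. ∎

*Proof of Theorem 3.1.* It suffices to consider $r=R$. Since $\operatorname{diam}\mathcal F\le64A$, we have $\mathcal H_\varepsilon(\mathcal F)=0$ for $\varepsilon\ge32A$. If $t^*<1$, then $\sqrt{nR^3}\ge A/\sqrt{7800}$, and the integral vanishes for large $K$.

Suppose now that $t^*\ge1$, and let $J$ be the largest integer with $16^J\le t^*$. For $0\le j\le J$ put $\varepsilon_j=1280A\cdot4^{-j}$, and take any nonempty finite $\varepsilon_j$-distinguishable set $P_j\subset\mathcal F$. Write

$$\mu_j=4^{-j}\ln\#P_j,\qquad \mu=\Big(\sum_{j=0}^J\mu_j^2\Big)^{1/2}.$$

We shall show that

$$\mu\le CA.\tag{3.4}$$

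Assume $\mu>0$. Let $\bar g_j$ be the average of the elements of $P_j$, and define

$$b_0=\bar g_0,\qquad b_j=\frac{b_{j-1}+\bar g_j}2,\qquad a_j=\frac1\mu\sum_{i=0}^j\Big(\frac34\Big)^{j-i}\mu_i,\qquad z_j=\frac{a_j4^jb_j}2 .$$

Then $b_j\in\mathcal F$, $\sum a_j\mu_j\ge\mu$, and $\sum a_j^2\le16$ by Young's convolution inequality. Also $z_{j+1}\ge\frac32z_j$ at every point. Summing separately over $z_j\le U$ and $z_j>U$, we obtain

$$\sum_j\min\big(\sqrt{z_jU},\,U^2/z_j\big)\le CU .$$

For each $j$ with $\#P_j\ge2$, let $g$ be uniform on $P_j$. The prior $f=(g+b_j)/2$ satisfies the hypotheses of Lemma 3.2 with $t=16^j$ and $b=b_j/2$, because $\bar g_j\le2b_j$. Take $a=a_j$ and sum over these $j$. As $4^J\le\sqrt n$, the result is

$$\mu\le\sum_ja_j\mu_j\le C\Big(R\,4^J+A+\int U\Big)\le CA,$$

which is (3.4).

The sets $P_j$ were arbitrary, so $\sum_j\varepsilon_j^2\,\mathcal C_{\varepsilon_j}(\mathcal F)^2\le CA^4$. By (1.1) and the monotonicity of the entropy,

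$$\int_{\varepsilon_J}^\infty\varepsilon\,\mathcal H_\varepsilon(\mathcal F)^2\,d\varepsilon\le CA^4=Cn^2R^4 .$$

Finally, $\varepsilon_J\le CA/\sqrt{t^*}\le C(R+\sqrt{nR^3})$. ∎

**COROLLARY 3.5.** *Let $\mathcal F$ be convex, and let $\mathcal H_\varepsilon(\mathcal F)\ge a\varepsilon^{-\eta}$ for $0<\varepsilon\le\varepsilon_0$, where $a,\eta,\varepsilon_0>0$. Put $r_n=\sigma_\eta(n)$ if $\eta\le1$, and $r_n=n^{-(\eta+1)/(3\eta+1)}$ if $\eta>1$. Then $\mathcal R_{\mathcal F}(n)\ge cr_n$ for all large $n$.*

*Proof.* The number $\zeta_n=K(r_n+\sqrt{nr_n^3})$ is $O(n^{-1/5})$ for $\eta\le1$, and $O(n^{-1/(3\eta+1)})$ for $\eta>1$. In each case, for large $n$,

$$a^2\int_{\zeta_n}^{\varepsilon_0}\varepsilon^{1-2\eta}\,d\varepsilon\ge cn^2r_n^4 .$$

If $\mathcal R_{\mathcal F}(n)=ur_n$ with $u\le1$, then Theorem 3.1 gives $c\le Ku^4$. ∎

## 4. Classes with entropy of a given order

For $\eta>1$ the bound (1.4) is stronger than Corollary 3.5. To obtain it we use samples of size greater than $n$ as well.

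**THEOREM 4.1.** *Let $\mathcal F$ be convex and $R=\mathcal R_{\mathcal F}(n)$. Then*

$$\mathcal H_{1280R}(\mathcal F)\le Cn\Big(R+\sum_{j=0}^\infty q(2^jn)\Big).$$

*Proof.* Let $g$ be uniform on a $1280R$-distinguishable subset of $\mathcal F$ with $M\ge2$ elements, and put $f=(g+Eg)/2$. Lemma 2.7 applies to this prior. By (2.5), so does Lemma 2.8, with $\varepsilon=640R$, $t=n$ and all $B_s$ empty.

Considering the cases $u\le72v$ and $u>72v$ separately, we find

$$\Lambda(u,v)\le71|u-v|+5u\sum_{j\ge0}\mathbf 1\{u>72\cdot2^jv\}.$$

The two lemmas therefore give

$$\ln M\le C\sum_{s=1}^n\Big(E\|\xi_s\|_1+\sum_{j\ge0}q(2^js)\Big).$$

Fix $s$. By (2.1) and (2.5), the term $E\|\xi_s\|_1$ and the terms with $2^js\le n$ add up to at most $CR\sqrt{n/s}$. Since $q$ is nonincreasing, the other terms add up to at most $\sum_{j\ge0}q(2^jn)$. Sum over $s$ and use (1.1). ∎

**COROLLARY 4.2.** *Let $\mathcal F$ be convex and $\eta>0$.*

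(4.3) *If $\mathcal R_{\mathcal F}(n)=O(n^{-1/(1+\eta)})$, then $\mathcal H_\varepsilon(\mathcal F)=O(\varepsilon^{-\eta})$.*

(4.4) *If $\mathcal H_\varepsilon(\mathcal F)\asymp\varepsilon^{-\eta}$ as $\varepsilon\to0$, then $\mathcal R_{\mathcal F}(n)\ge cn^{-1/(1+\eta)}$ for all large $n$.*

*Proof.* Write $\beta=1/(1+\eta)$, so that $1-\beta=\beta\eta$.

Under the hypothesis of (4.3), Theorem 4.1 and (2.1) give $\mathcal H_{Cn^{-\beta}}(\mathcal F)\le Cn^{\beta\eta}$ for all $n$. This proves (4.3).

Under the hypothesis of (4.4), apply Theorem 1.6 to a net of $\mathcal F$ of mesh $2m^{-\beta}$. It gives $q(m)\le Cm^{-\beta}$ for all large $m$. Suppose that $\mathcal R_{\mathcal F}(n)=un^{-\beta}$ with $u\le1$. Then

$$q(2^jn)\le n^{-\beta}\min(u,C2^{-j\beta})\le C\sqrt u\,2^{-j\beta/2}n^{-\beta}.$$

For large $n$, Theorem 4.1 and the lower bound for the entropy yield

$$cu^{-\eta}n^{\beta\eta}\le C\sqrt u\,n^{1-\beta}.$$

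Hence $u$ is bounded away from zero. ∎

Corollaries 3.5 and 4.2 together prove the lower bound in (1.4).

## 5. Optimality of the estimates

All examples in this section come from one construction. Each density will have a main part on $\mathbb I^d$, and a part of small mass elsewhere from which the main part can be read off.

Let $\tau_j=2^{-j}$ for $j\ge1$. For each *level* $j$ choose an integer $D_j\ge1$, a number $0<\delta_j\le\tau_j$, and a *type*, I or II. Some levels may be omitted.

Divide $\mathbb I^d$ into $D_j$ slabs of equal measure. Let $\psi_{j,i}$ equal $1$ on one half of the $i$th slab, $-1$ on the other half, and $0$ elsewhere. For $\theta\in\{0,1\}^{D_j}$ put $\psi_{j,\theta}=\sum_i\theta_i\psi_{j,i}$.

The set $L_j$ of *labels* consists of the pairs $(j,i)$, $1\le i\le D_j$, for type I, and of the pairs $(j,\theta)$ for type II. Let $e_0$ be the indicator of $\mathbb I^d$. To each label $l$ assign the indicator $e_l$ of a unit cube, these cubes being disjoint from each other and from $\mathbb I^d$. Define

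$$g_{j,\theta}=e_0+\tau_j\psi_{j,\theta}+\begin{cases}\dfrac{\delta_j}{D_j}\displaystyle\sum_i\theta_i(e_{(j,i)}-e_0)&\text{for type I},\\[2ex] \delta_j(e_{(j,\theta)}-e_0)&\text{for type II}.\end{cases}$$

These functions are densities, and $\|g_{j,\theta}-e_0\|_1\le3\tau_j$. Hence the convex hull $\mathcal K$ of $e_0$ and all the $g_{j,\theta}$ is totally bounded.

Each $f\in\mathcal K$ has the form

$$f=e_0+\sum_j\sum_{l\in L_j}p_l(u_l+e_l-e_0),\qquad p_l=\int fe_l,\qquad\sum_{l\in L_j}p_l\le w_j\delta_j,\tag{5.1}$$

where $w_j\ge0$, $\sum w_j\le1$, and

$$u_{(j,i)}=\frac{\tau_jD_j}{\delta_j}\psi_{j,i},\qquad u_{(j,\theta)}=\frac{\tau_j}{\delta_j}\psi_{j,\theta}.$$

The part of (5.1) belonging to level $j$ has norm at most $3w_j\tau_j$. Put $D_j^*=D_j$ for type I, and $D_j^*=1$ for type II.

**LEMMA 5.2.** *For every level $j$ we have $\mathcal H_{\tau_j/8}(\mathcal K)\ge D_j/8$. For all $n,J\ge1$,*

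$$\mathcal R_{\mathcal K}(n)\le3\tau_J+\max_{j\le J}\Big(\frac{\tau_j^2D_j^*}{n\delta_j}\Big)^{1/2}+2\Big(\frac1n\sum_{j\le J,\ \mathrm{type\ I}}\delta_jD_j\Big)^{1/2}+4\max_{j\le J,\ \mathrm{type\ II}}\delta_j .$$

*Proof.* On $\mathbb I^d$, the difference $g_{j,\theta}-g_{j,\theta'}$ is a constant plus $\tau_j(\psi_{j,\theta}-\psi_{j,\theta'})$. So each coordinate in which $\theta$ and $\theta'$ differ contributes at least $\tau_j/D_j$ to its norm. The first assertion now follows from (1.7) and (1.1).

To estimate $f$, drop the levels $j>J$ in (5.1), and replace each remaining $p_l$ by the empirical frequency $\hat p_l$ of the corresponding cube. The dropped part has norm at most $3\tau_J$.

The function $\sum\hat p_lu_l$ is an average of $n$ independent, identically distributed elements of $L^2(\mathbb I^d)$. Also $\delta_j\|u_l\|_2^2\le\tau_j^2D_j^*/\delta_j$ for $l\in L_j$. Hence

$$E\Big\|\sum(\hat p_l-p_l)u_l\Big\|_1\le\Big(\frac1n\sum p_l\|u_l\|_2^2\Big)^{1/2}\le\max_{j\le J}\Big(\frac{\tau_j^2D_j^*}{n\delta_j}\Big)^{1/2}.$$

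The rest of the error is at most $2\sum E|\hat p_l-p_l|$. The sum of $E|\hat p_l-p_l|$ over $L_j$ does not exceed $(w_j\delta_jD_j/n)^{1/2}$ for type I, and $2w_j\delta_j$ for type II. The Schwarz inequality completes the proof. ∎

We can now prove the converse of Theorem 3.1. Observe that $r\le\sqrt{nr^3}$ when $r\ge1/n$, so the lower limits of integration in the two theorems agree up to a constant factor.

**THEOREM 5.3.** *Let $n\ge1$, $r\ge1/n$ and $\varrho=\sqrt{nr^3}$. Let $\varphi:(0,1]\to\{0,1,2,\dots\}$ be nonincreasing, and suppose that*

$$\int_{\min(\varrho,1)}^1\varepsilon\,\varphi(\varepsilon)^2\,d\varepsilon\le n^2r^4 .$$

*Then there is a totally bounded convex class $\mathcal K$ of densities on $\mathbb R^d$ such that*

$$\mathcal R_{\mathcal K}(n)\le12r\qquad\text{and}\qquad\mathcal H_{\varepsilon/16}(\mathcal K)\ge\varphi(\varepsilon)/8\quad\text{for }0<\varepsilon\le1 .$$

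*Proof.* Put $A=\sqrt nr$ and $D_j=\varphi(\tau_j)$, omitting the levels with $D_j=0$. Let level $j$ be of type I if $\tau_j\ge2\varrho$, and of type II otherwise. Set

$$\delta_j=\frac{\tau_j^2D_j^*}{2A^2}.$$

Integration over the intervals $[\tau_j/2,\tau_j]$ gives $\sum_{\rm type\ I}\tau_j^2D_j^2\le\frac83A^4$. In particular, $\delta_j\le\tau_j$ for type I. For type II we have $\tau_j<2A\sqrt r\le2A^2$, so $\delta_j\le\tau_j$ and $\delta_j\le2r$.

Letting $J\to\infty$ in Lemma 5.2, we obtain

$$\mathcal R_{\mathcal K}(n)\le\big(\sqrt2+2\sqrt{4/3}+8\big)r\le12r.$$

If $\tau_j<\varepsilon\le2\tau_j$, then $\mathcal H_{\varepsilon/16}(\mathcal K)\ge D_j/8\ge\varphi(\varepsilon)/8$. ∎

The class in Theorem 5.3 depends on $n$. The following classes do not.

**COROLLARY 5.4.** *Let $\eta>0$ be given.*

(5.5) *There is a convex class $\mathcal K$ with $\mathcal H_\varepsilon(\mathcal K)\asymp\varepsilon^{-\eta}$ and $\mathcal R_{\mathcal K}(n)\asymp\sigma_\eta(n)$.*

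(5.6) *If $\eta>1$, there is a totally bounded convex class $\mathcal K$ such that $\mathcal H_\varepsilon(\mathcal K)\ge c\varepsilon^{-\eta}$ for all small ε, and $\mathcal R_{\mathcal K}(n)\le Cn^{-(\eta+1)/(3\eta+1)}$ for infinitely many $n$.*

*Proof.* In both cases take $D_j=\lceil2^{j\eta}\rceil$. Lemma 5.2 then gives the lower bound for the entropy.

For (5.5), let all levels be of type I, with $\delta_j=\tau_j$ if $\eta\ne1$ and $\delta_j=\tau_j/\sqrt j$ if $\eta=1$. By Lemma 5.2,

$$\mathcal R_{\mathcal K}(n)\le3\cdot2^{-J}+\frac C{\sqrt n}\cdot\begin{cases}1&\text{for }\eta<1,\\ J^{1/4}&\text{for }\eta=1,\\ 2^{J(\eta-1)/2}&\text{for }\eta>1.\end{cases}$$

Choose $2^J\asymp n$ in the first two cases and $2^J\asymp n^{1/(1+\eta)}$ in the third. This gives $\mathcal R_{\mathcal K}(n)\le C\sigma_\eta(n)$.

The part of (5.1) belonging to level $j$ lies in a ball of radius $3\tau_j$ in a space of dimension $D_j$. For $j\le J$, this ball has a net of mesh $2^{j-J}\tau_J$ with at most $(1+6\cdot4^{J-j})^{D_j}$ points. Therefore

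$$\mathcal H_{5\tau_J}(\mathcal K)\le C\sum_{j\le J}2^{j\eta}(1+J-j)\le C2^{J\eta}.$$

The lower bound for the risk now follows from (1.4).

For (5.6), let $\varphi(\varepsilon)=\lceil\varepsilon^{-\eta}\rceil$ and $r_n=C_0n^{-(\eta+1)/(3\eta+1)}$. If $C_0$ is large enough, the hypotheses of Theorem 5.3 hold with $r=r_n$ for every $n$.

We define the levels in consecutive blocks. Suppose that the levels $j\le J'$ have been defined. They have finitely many labels, and $E|\hat p_l-p_l|\le n^{-1/2}$ for each label. So they contribute at most $C'n^{-1/2}$ to the error of the estimator in Lemma 5.2, with $C'$ depending only on these levels. As $\eta>1$, we can choose $n$, larger than all earlier choices, with $C'n^{-1/2}\le r_n$. Next choose $J>J'$ with $\tau_J\le r_n$. For $J'<j\le J$, take the types and the numbers $\delta_j$ from the proof of Theorem 5.3 for this $n$. However the later levels are defined, we then have $\mathcal R_{\mathcal K}(n)\le16r_n$. Repeating this step proves (5.6). ∎

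**Remark 5.7.** Let all levels be of type II, with $\delta_j=\tau_j$ and arbitrary $D_j$. Consider the nonconvex set consisting of $e_0$ and the $g_{j,\theta}$. It satisfies the entropy bound of Lemma 5.2. Estimate the density by $g_{j,\theta}$ if an observation falls in the cube labelled $(j,\theta)$, and by $e_0$ otherwise. The risk is at most $\sup_j3\tau_j(1-\tau_j)^n\le3/n$. Thus convexity cannot be omitted in (1.3) or (1.4).

## 6. Lipschitz densities with a given tail function

We return to Example (4.18) of [7]. Let $\omega_{m,1}(f,\delta)=\sup_{\|u\|\le\delta}\|\Delta_u^mf\|_1$, where $\Delta_u^m$ is the $m$th difference with step $u$. Let $Z_\lambda=[-\lambda,\lambda]^d$ and $\Phi_1(f,\lambda)=\int_{\mathbb R^d\setminus Z_\lambda}|f|$. For $0<\alpha<m$ and $\gamma>0$, denote by $\mathcal F(C_1,C_2)$ the convex class of densities satisfying

$$\omega_{m,1}(f,\delta)\le C_1\delta^\alpha\quad(\delta>0),\qquad\Phi_1(f,\lambda)\le C_2\lambda^{-\gamma}\quad(\lambda>0).$$

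Call this class *nondegenerate* if $\mathcal F(C_1',C_2')\ne\emptyset$ for some $C_1'<C_1$ and $C_2'<C_2$. This is the hypothesis of Lemma 3.25 of [7], and it holds whenever $C_1$ and $C_2$ are large.

The entropy estimate below is due to Kamont (the upper bound for all $m$, the lower bound for $m\le2$). The risk is computed by the usual kernel and hypercube methods; related tail conditions are studied in [4].

**THEOREM 6.1.** *Let $\mathcal F=\mathcal F(C_1,C_2)$ be nondegenerate, and let $\eta=d/\alpha+d/\gamma$. Then $\mathcal H_\varepsilon(\mathcal F)\asymp\varepsilon^{-\eta}$ as $\varepsilon\to0$, and $\mathcal R_{\mathcal F}(n)\asymp r_n$ as $n\to\infty$, where*

$$r_n=\begin{cases}n^{-1/(1+\eta)}&\text{for }\gamma<d,\\ (n^{-1}\ln^2n)^{\alpha/(2\alpha+d)}&\text{for }\gamma=d,\\ n^{-\alpha/(2\alpha+d)}&\text{for }\gamma>d.\end{cases}$$

*Proof.* Put $b=r_n^{1/\alpha}$, $N=nb^d$, and

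$$V=\sum_{j\ge0}\min\big(2^{-j\gamma},\,2^{j(d-\gamma)/2}N^{-1/2}\big).$$

In the three cases $V$ is of order $N^{-\gamma/(d+\gamma)}$, $N^{-1/2}\ln N$ and $N^{-1/2}$ respectively. Thus in each case $V\asymp r_n=b^\alpha$.

First we estimate the risk from above. Let $Q_0$ be the uniform density on the unit ball, and set

$$Q(x)=\sum_{i=1}^m(-1)^{i+1}\binom mi(ib)^{-d}Q_0\Big(\frac x{ib}\Big),\qquad T(x)=\frac1n\sum_{s=1}^nQ(x-X_s).$$

The function $f-Q*f$ is, up to sign, the average of $\Delta_{bu}^mf$ over $\|u\|\le1$. So its norm is at most $C_1b^\alpha$.

With $p=|Q|*f$ we have, at every point, $E|T-Q*f|\le C\min(p,\sqrt{p/N})$. The integral of $p$ is bounded, and its integral over $Z_{2^j}\setminus Z_{2^{j-1}}$ is at most $C2^{-j\gamma}$. The Schwarz inequality on $Z_1$ and on each of these sets gives $E\|T-Q*f\|_1\le CV$. Hence $\mathcal R_{\mathcal F}(n)\le Cr_n$.

For the lower bounds, fix $\phi\in\mathcal F(C_1',C_2')$ and the density $g(x)=c_0(1+\|x\|^2)^{-(d+\gamma)/2}$. Fix also a smooth function $\psi\ne0$, supported inside $\mathbb I^d$, with $|\psi|\le1$ and $\int\psi=0$. For a cube $I$ of the grid $b\mathbb Z^d$, let $\psi_I$ be $\psi$ transferred to $I$ by translation and dilation, and let $\mu_I=\min_Ig$. Take finitely many such cubes, and numbers

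$$0\le a_I\le\mu_I/2\qquad\text{with}\qquad b^d\sum a_I\le Cb^\alpha.\tag{6.2}$$

For signs $\theta_I=\pm1$ define

$$g_\theta=g+\sum\theta_Ia_I\psi_I,\qquad f_\theta=(1-\tau)\phi+\tau g_\theta .$$

Then $g/2\le g_\theta\le3g/2$, and

$$\omega_{m,1}(g_\theta,\delta)\le C\min(1,\delta)^m+C\min(1,\delta/b)^mb^\alpha\le C\delta^\alpha .$$

So $f_\theta\in\mathcal F$ for a sufficiently small $\tau>0$ which does not depend on $b$.

Choose $a_I=\frac12\min(\mu_I,\sqrt{\mu_I/N})$. Summing over all cubes of the grid gives $b^d\sum a_I\asymp V$. Keep finitely many cubes carrying at least half of this sum, so that (6.2) holds. If $\theta$ and $\theta'$ differ only at $I$, then

$$\int_I|f_\theta-f_{\theta'}|\ge cb^da_I,\qquad h^2(f_\theta,f_{\theta'})\le\frac{2b^da_I^2}{\mu_I}\le\frac1{2n}.$$

The total variation distance between the two laws of the sample is thus at most $2^{-1/2}$. For any estimator, the two expected errors on $I$ therefore add up to at least $cb^da_I$. Averaging over $\theta$ and summing over $I$, as in Assouad's lemma, we get $\mathcal R_{\mathcal F}(n)\ge cV$.

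The upper bound for the entropy is Lemma 3.2 of [7]. For the lower bound, take any small $b$ and put $\lambda=b^{-\alpha/\gamma}$. Use the cubes contained in $Z_\lambda$, with $a_I=c\lambda^{-d-\gamma}$. Then (6.2) holds, and the number of cubes is of order $b^{-\alpha\eta}$. Now (1.7) and (1.1) give $\mathcal H_{cb^\alpha}(\mathcal F)\ge cb^{-\alpha\eta}$. ∎

Thus the bound $n^{-1/(2+\eta)}$ of [7] is never the true order for these classes. For a fixed $\eta>1$, the classes with $\gamma>d$ realize every exponent strictly between $1/(2+\eta)$ and $1/(1+\eta)$. By (1.4), the classes with $\gamma<d$ have the smallest order of risk among all convex classes with the same order of entropy.

## References

[1] S. Ben-David, A. Bie, G. Kamath and T. Lechner, *Distribution learnability and robustness*, in: Advances in Neural Information Processing Systems 36, 2023.

[2] L. Birgé, *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete 65 (1983), 181–237.

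[3] —, *Model selection via testing: an alternative to (penalized) maximum likelihood estimators*, Ann. Inst. H. Poincaré Probab. Statist. 42 (2006), 273–325.

[4] A. Goldenshluger and O. Lepski, *On adaptive minimax density estimation on $\mathbb R^d$*, Probab. Theory Related Fields 159 (2014), 479–543.

[5] P. Groeneboom, *Some current developments in density estimation*, in: Mathematics and Computer Science, J. W. de Bakker *et al.* (eds.), North-Holland, 1986, 163–192.

[6] J. Jung and C. Gao, *Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures*, arXiv:2602.03202, 2026.

[7] A. Kamont, *ε-Entropy and moduli of smoothness in $L^p$-spaces*, Studia Math. 102 (1992), 277–302.

[8] T. Lechner and S. Ben-David, *Inherent limitations of dimensions for characterizing learnability of distribution classes*, Proc. Mach. Learn. Res. 247 (2024), 3353–3374.

[9] B. Maurey, *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*, Astérisque 11 (1974).

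[10] S. Shrotriya and M. Neykov, *Revisiting Le Cam's equation: exact minimax rates over convex density classes*, arXiv:2210.11436, 2022.

[11] S. Verdú and T. S. Han, *A general formula for channel capacity*, IEEE Trans. Inform. Theory 40 (1994), 1147–1157.

[12] Y. Yang and A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist. 27 (1999), 1564–1599.

[13] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, ibid. 13 (1985), 768–774.
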